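# THE PRICE OF ADAPTATION FOR ONE COMPONENT OF A CENSORED ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate one component of an additive regression function from right censored responses. The design density is unknown and is only assumed to be bounded above and below. Adaptation to smoothness is known to be free for the whole regression function. We prove that this fails for a component: with two or more nuisance components, not knowing which one is the roughest can cost a power of the sample size. For a target of regularity at least $1/2$, we find the optimal adaptive exponent when the nuisance regularities are at least $1/4$, and for all nuisance regularities when the conditional variance is constant. It is attained by penalized contrast estimators built on differences of neighbouring observations.

*AMS Classification:* 62G08; 62N01; 62C20.

*Keywords and phrases.* Additive model. Adaptive estimation. Minimax lower bound. Model selection. Right-censoring. Unknown design.

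## 1. Introduction

An additive regression is usually fitted in order to read the effect of each covariate separately. For right censored responses, Brunel and Comte [4] built a penalized mean-square estimator which adapts to unknown smoothness and requires only that the design density be bounded above and below. In the additive model its rate is that of the least regular component. This is the right rate for the sum, but one hopes to estimate a smooth component much faster. We ask how fast this can be done when, as in [4], the regularities are unknown and the design density has no smoothness.

Let $\alpha_1$ be the regularity of the component of interest, and let $\beta_1\le\beta_2$ be the two smallest regularities of the other components. If these components were known, the integrated squared risk would be of order $n^{-2\rho}$, where $\rho=\alpha_1/(2\alpha_1+1)$.

For complete data, this oracle rate was obtained by Stone [15] when the regularities are equal. Horowitz, Klemelä and Mammen [10] and van de Geer and Muro [9] obtained it under smoothness conditions on the design. The closest result to ours is that of Wahl [18], who needs no such condition and reaches the oracle rate by least squares when $\beta_1>\rho$. Debbarh and Viallon [6] treated censored responses by marginal integration. None of these results says what an adaptive estimator can achieve when $\beta_1<\rho$.

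Suppose that $\alpha_1\ge1/2$ and that the statistician does not know which nuisance covariate carries which regularity. We prove that the optimal risk is $n^{-2\gamma+o(1)}$, where

$$
\gamma=\begin{cases}
\min(\rho,\beta_1) & \text{if } \beta_1\ge 1/4,\\[2pt]
\dfrac{2\beta_1}{1+4\beta_1} & \text{if } \beta_1<1/4\le\beta_2,\\[8pt]
\dfrac{2\beta_1\beta_2}{\beta_1+\beta_2} & \text{if } \beta_2<1/4 .
\end{cases}\tag{1.1}
$$

A single estimator, which uses none of the regularities, attains this rate up to a logarithmic factor. In the last two lines, the upper bound assumes a constant conditional variance.

The first two lines contain the main phenomenon. For $\alpha_1>1/2$, they show that Wahl's threshold $\beta_1=\rho$ is exactly the limit of the adaptive oracle property. Below it, the lower bound holds even if only one nuisance component is nonzero and its regularity is known. The sole missing information is the name of its covariate, and this information is worth a power of $n$. For instance, take $\alpha_1=2$, one nuisance component of regularity $1/3$, and the others twice differentiable. Knowing the rough covariate gives a risk of at most $n^{-8/11+o(1)}$. Without this knowledge, the optimal risk is $n^{-2/3+o(1)}$. The third line of (1.1) completes the picture, and there adaptation costs nothing in the exponent.

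Losses due to adaptation are classical for linear functionals (Lepskiĭ [12], Cai and Low [5]). Here a polynomial loss occurs for the integrated risk, and it is caused by the unknown design.

We borrow several ideas. Differencing out a nuisance function goes back at least to Yatchew [19]. Very close pairs of random design points were used for variance estimation by Robins *et al.* [13]. Our lower bounds perturb the design and the regression jointly, as in the work of Robins and his coauthors. From Aronow and Lopatto [1] we take three-point responses, a reweighting of the prior by the total design mass, and the comparison of likelihoods cluster by cluster. The new ingredient is a chain of random functions, attached alternately to two covariates, which makes the two explanations of the data indistinguishable (Lemma 6.2).

Section 2 describes the model and the function classes, and Section 3 defines the estimators. Their risk is studied in Section 4. Section 5 gives the lower bounds and the main conclusion, Theorem 5.2. The proofs are in Section 6.

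## 2. Preliminaries on the model and on the approximation spaces

### 2.1. Additive regression with censored data

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., with $X_i=(X_i^{(1)},\dots,X_i^{(d)})\in[0,1]^d$, $d\ge3$, and $Y_i\ge0$. The study ends at a fixed time $T$, and we put $Y_{i,T}=Y_i\wedge T$. The censoring times $C_i$ are i.i.d., independent of the $(X_i,Y_i)$'s, with an unknown continuous distribution function $G$. We observe
$$X_i,\qquad Z_i=Y_{i,T}\wedge C_i,\qquad \delta_i=\mathbf 1_{\{Y_{i,T}\le C_i\}} .$$
Fix $0<f_0<1<f_1$ and $c_F,c_G\in(0,1)$. The following conditions are always in force.

$(\mathcal A_1)$ $X_1$ has a density $f$ with $f_0\le f\le f_1$.

$(\mathcal A_2)$ $\mathbb P(Y_1\ge T)\ge c_F$ and $1-G(T)\ge c_G$.

$(\mathcal A_3)$ $r_T(x):=\mathbb E(Y_{1,T}\mid X_1=x)=e+\sum_{j=1}^d r_j(x^{(j)})$, with $\int_0^1r_j=0$.

The target is $r_1$. Since $0\le r_T\le T$, we have $|r_j|\le T$. Some results also use:

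$(\mathcal V)$ $\mathrm{Var}(Y_{1,T}\mid X_1)=\sigma^2$ for an unknown constant $\sigma^2$.

### 2.2. The approximation spaces

We write $\|\cdot\|$ for the $\mathbb L^2$ norm with respect to Lebesgue measure. Fix a degree $Q$. For $K$ a power of two, $S_K$ is the space of piecewise polynomials of degree at most $Q$ on $K$ equal intervals which have zero integral. These spaces are nested and $\dim S_K\le(Q+1)K$. An orthonormal basis of $S_K$ satisfies $\sum_\lambda\varphi_\lambda^2\le(Q+1)^2K$.

Let $\Pi_K$ be the orthogonal projection on $S_K$. For $h$ with zero integral, $\|\Pi_Kh\|_\infty\le(Q+1)\|h\|_\infty$. Let $\Pi^0_k$ be the projection on step functions with $k$ equal steps.

### 2.3. Besov classes and order of the bias

Let $|h|_a$ be the seminorm of the Besov space $\mathcal B^a_{2,\infty}([0,1])$. If $\int h=0$, $|h|\le T$, $|h|_a\le L$ and $0<a<Q+1$, then (see [2, Lemma 12] and [7])
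$$\|h-\Pi_Kh\|\le CK^{-a},\qquad \|h-\Pi_k^0h\|\le Ck^{-(a\wedge1/2)}.\tag{2.1}$$

Fix $L>0$. For $\alpha\in(0,Q+1)^d$, let $\mathcal P(\alpha)$ be the set of distributions satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ and $|r_j|_{\alpha_j}\le L$ for all $j$. Let $\mathcal P_0(\alpha)$ be the subset on which $(\mathcal V)$ holds.

An adaptive procedure does not know how the regularities are distributed among the nuisance covariates. We therefore denote by $\mathcal P^*(\alpha)$ and $\mathcal P_0^*(\alpha)$ the unions of these classes over all permutations of $(\alpha_2,\dots,\alpha_d)$. For a class $\mathcal Q$, put
$$R_n(\mathcal Q)=\inf_{\hat r}\sup_{\mathcal Q}\mathbb E\|\hat r-r_1\|^2 .$$

As above, $\beta_1\le\beta_2$ are the two smallest of $\alpha_2,\dots,\alpha_d$. We write $H(a,b)=2ab/(a+b)$. For $\beta_1\le1/4$ and $\alpha_1\ge 1/2$, formula (1.1) reads $\gamma=H(\beta_1,\beta_2\wedge\frac14)$.

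The letters $c,C$ denote positive constants which depend neither on $n$ nor on the distribution within the class considered. All bounds hold for $n$ larger than such a constant.

## 3. Two steps of estimation

### 3.1. Useful tools

Let $\hat G$ be the Kaplan–Meier estimator of $G$. We use the transformation of Koul, Susarla and Van Ryzin [11]:
$$Y_{iG}=\frac{\delta_iZ_i}{1-G(Z_i)},\qquad \hat Y_i=\frac{\delta_iZ_i}{(1-\hat G(Z_i-))\vee c_G}.$$
Both variables lie in $[0,T/c_G]$. Conditioning on $(X_i,Y_i)$ gives
$$\mathbb E(Y_{iG}\mid X_i)=r_T(X_i),\qquad \mathbb E(Z_iY_{iG}\mid X_i)=\mathbb E(Y_{i,T}^2\mid X_i).\tag{3.1}$$

**Lemma 3.1.** *With probability at least $1-n^{-3}$, $\max_i|\hat Y_i-Y_{iG}|\le C\sqrt{\ln(n)/n}$.*

### 3.2. The difference contrast

The collection $\mathcal M_n$ consists of the pairs $m=(j,k)$, where $2\le j\le d$ and $k$ is a power of two with $n\le k\le n^2/\ln^3n$. Put $N_m=n^2/k$, and let $D_m$ be the largest power of two not exceeding $N_m/\ln^2n$.

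Cut the $j$-th axis into $k$ equal cells. Let $\mathcal C_m$ be the set of cells containing at least two of the $X_i^{(j)}$, and let $\hat N_m=|\mathcal C_m|$. In each $I\in\mathcal C_m$, keep the two observations with the smallest indices $i<i'$. Write $\Delta_Iy=y_i-y_{i'}$ for a vector $y\in\mathbb R^n$, and $\Delta_Iu=u(X_i)-u(X_{i'})$ for a function $u$.

These differences nearly remove $r_j$. The other components are fitted in the space
$$\mathcal S_m=\Big\{t(x)=\sum_{l\ne j}t_l(x^{(l)}):\ t_l\in S_{D_m}\Big\}$$
by minimizing $\sum_{I\in\mathcal C_m}(\Delta_I\hat Y-\Delta_It)^2$. Let $\hat g_m$ be the first component of the minimizer, and set
$$\hat K_m=\arg\min_{K\le D_m}\Big\{-\|\Pi_K\hat g_m\|^2+\kappa_1\frac K{N_m}\Big\}.$$
The estimator $\hat r_m$ is $\Pi_{\hat K_m}\hat g_m$, truncated to $[-T,T]$.

### 3.3. The choice of the covariate and of the resolution

Define the symmetric matrix $U=U_m$ by
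$$y'Uy=\frac12\min_{t\in\mathcal S_m}\sum_{I\in\mathcal C_m}(\Delta_Iy-\Delta_It)^2 .$$
The pairs are disjoint, so $U$ is an orthogonal projection. It depends only on the design and is supported on the $2\hat N_m$ paired indices. Put
$$\hat\sigma^2_m=\frac1{\operatorname{tr}U}\Big[\sum_{i\ne i'}U_{ii'}\hat Y_i\hat Y_{i'}+\sum_iU_{ii}Z_i\hat Y_i\Big].$$
The diagonal term uses $Z_i\hat Y_i$ instead of $\hat Y_i^2$. By (3.1), this removes the extra variance created by the censoring weights. Finally, define
$$\hat m=\arg\min_{m\in\mathcal M_n}\Big\{\hat\sigma_m^2+\kappa_2\sqrt{\frac{\ln n}{N_m}}\Big\},\qquad \tilde r=\hat r_{\hat m}.\tag{3.2}$$

If the least squares problem has no unique solution or if $\operatorname{tr}U=0$, we set $\hat r_m=0$ and $\hat\sigma_m^2=+\infty$. The constants $\kappa_1,\kappa_2$ are fixed above thresholds depending only on $d,Q,T,c_F,c_G,f_0,f_1$.

## 4. Study of the penalized estimators

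For $m=(j,k)$, the squared bias is
$$b_m^2=\|r_j-\Pi_k^0r_j\|^2+\sum_{l\ne j}\|r_l-\Pi_{D_m}r_l\|^2 .$$

**Proposition 4.1.** *For every $m\in\mathcal M_n$,*
$$\mathbb E\|\hat r_m-r_1\|^2\le C\Big[\inf_K\Big(\|r_1-\Pi_Kr_1\|^2+\frac K{N_m}\Big)+b_m^2+\frac1{D_m}\Big].$$

Under $(\mathcal V)$, the covariate and the resolution can be chosen from the data.

**Theorem 4.1.** *Assume $(\mathcal V)$ and $|r_1|_{\alpha_1}\le L$, with $1/2\le\alpha_1<Q+1$. Then*
$$\mathbb E\|\tilde r-r_1\|^2\le C\min_{m\in\mathcal M_n}\Big(b_m^2+\sqrt{\frac{\ln n}{N_m}}\Big).$$

The penalty in (3.2) has the order of a testing error, $N_m^{-1/2}$. This is the origin of the value $1/4$ in (1.1). Let $m_0=(2,k_0)$, where $k_0$ is the smallest admissible resolution.

**Proposition 4.2.** *Let $\alpha_1\ge1/2$.*

(a) *On $\mathcal P_0^*(\alpha)$, the risk of $\tilde r$ is at most $Cn^{-2\gamma}\ln^2n$. It is at most $Cn^{-2\rho}$ if $\beta_1>\rho$.*

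(b) *On $\mathcal P^*(\alpha)$, the risk of $\hat r_{m_0}$ is at most $C(n^{-2\rho}+n^{-2\beta_1}\ln^2n)$.*

(c) *If $\beta_1<\rho$, then $R_n(\mathcal P(\alpha))\le Cn^{-2H(\beta_1,\,\beta_2\wedge\rho)}\ln^2n$.*

The estimators in (a) and (b) do not use $\alpha$ or $L$. The estimator behind (c) knows which covariate is the roughest.

## 5. Study of the price of adaptation

Fix $\alpha_1>0$ and $0<\beta<1/2$. For $2\le j\le d$, let $\mathcal Q_j$ be the class of distributions satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ and $(\mathcal V)$, with $|r_1|_{\alpha_1}\le L$, $|r_j|_\beta\le L$, and all other components equal to zero.

**Theorem 5.1.** *For any two indices $j\ne j'$ and any $\varepsilon>0$,*
$$R_n(\mathcal Q_j\cup\mathcal Q_{j'})\ge\begin{cases}c\,n^{-4\beta/(1+4\beta)}&\text{if }\beta<1/4,\\ c_\varepsilon\, n^{-2\beta-\varepsilon}&\text{if }1/4\le\beta<1/2.\end{cases}$$

Thus an estimator can beat these bounds on at most one of the $d-1$ classes $\mathcal Q_j$. The next two bounds hold even when $\alpha$ is known.

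**Proposition 5.1.** *We have $R_n(\mathcal P_0(\alpha))\ge cn^{-2\rho}$. If $\beta_2<1/2$, then also $R_n(\mathcal P_0(\alpha))\ge c_\varepsilon n^{-2H(\beta_1,\beta_2)-\varepsilon}$ for every $\varepsilon>0$.*

All these lower bounds hold for every $f_0<1<f_1$ and every fixed $G$, and also for uncensored data. They remain valid when the Besov balls are replaced by Hölder balls.

**Theorem 5.2.** *Let $\alpha_1\ge1/2$.*

(i) *We have $R_n(\mathcal P_0^*(\alpha))=n^{-2\gamma+o(1)}$, and $\tilde r$ attains this exponent for all $\alpha$ simultaneously. If $\beta_1\ge1/4$, the same holds for $\mathcal P^*(\alpha)$ and $\hat r_{m_0}$.*

*Suppose moreover that $\alpha_1>1/2$.*

(ii) *We have $R_n(\mathcal P^*(\alpha))=n^{-2\rho+o(1)}$ if and only if $\beta_1\ge\rho$.*

(iii) *If $\beta_1<\rho$ and $\beta_2>\beta_1\vee\frac14$, there is $\eta>0$ such that*
$$R_n(\mathcal P_0^*(\alpha))\ge n^{\eta}R_n(\mathcal P(\alpha)).$$
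*In all other cases, $R_n(\mathcal P_0^*(\alpha))=n^{o(1)}R_n(\mathcal P_0(\alpha))$.*

Since $\mathcal P_0\subset\mathcal P$ and $\mathcal P_0^*\subset\mathcal P^*$, the polynomial loss in (iii) occurs both with and without $(\mathcal V)$.

**Remark 5.1.** Two cases are not settled here. We do not determine the adaptive exponent for $\alpha_1<1/2$. Without $(\mathcal V)$ and for $\beta_1<1/4$, our results only place it between $\beta_1$ and $\gamma$.

## 6. Proofs

### 6.1. Proof of Lemma 3.1

The inequality of Bitouzé, Laurent and Massart [3], with the roles of lifetime and censoring exchanged, states that for an absolute constant $c$,
$$\mathbb P\Big(\sqrt n\,\sup_t\,\mathbb P(Y_{1,T}>t)\,|\hat G(t)-G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+c\lambda}.$$
Take $\lambda=2\sqrt{\ln n}$. The result follows because $\mathbb P(Y_{1,T}>t)\ge c_F$ for $t<T$ and $1-G\ge c_G$ on $[0,T]$. □

### 6.2. A uniform control of the collection

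We use the following standard inequalities, valid for $x>0$.

(C1) (Hoeffding; Hanson–Wright [14].) Let $\epsilon_i$ be independent and centered, with $|\epsilon_i|\le b$. Each of the bounds
$$|v'\epsilon|\le Cb|v|\sqrt x,\qquad \Big|\sum_{i\ne i'}U_{ii'}\epsilon_i\epsilon_{i'}\Big|\le Cb^2\big(\|U\|_{F}\sqrt x+\|U\|_{op}\,x\big)$$
holds with probability at least $1-2e^{-x}$.

(C2) (Matrix Bernstein [16].) Let $W_1,\dots,W_N\in\mathbb R^p$ be independent, with $|W_i|^2\le b$, and let $\Gamma=N^{-1}\sum\mathbb EW_iW_i'$. With probability at least $1-2pe^{-x}$,
$$\Big\|N^{-1}\sum W_iW_i'-\Gamma\Big\|_{op}\le C\Big(\sqrt{b\|\Gamma\|_{op}x/N}+bx/N\Big).$$

(C3) Multinomial counts $n_I$ are negatively associated, so Chernoff's bounds apply to $S=\sum_Iv_I\mathbf 1_{\{n_I\ge2\}}$ when $0\le v_I\le b$ (see [8]). With probability at least $1-2e^{-x}$,
$$\tfrac12\mathbb ES-Cbx\le S\le2\mathbb ES+Cbx .$$

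For $m=(j,k)$, we drop the index $m$ from $N,\hat N,D$. Let $v_I$ be the variance of $r_j$ under the uniform law on the cell $I$, and put
$$\tilde b_m^2=\frac1{\hat N}\sum_{I\in\mathcal C_m}v_I+\sum_{l\ne j}\|r_l-\Pi_Dr_l\|^2 .$$

**Lemma 6.1.** *On an event $\Omega$ of probability at least $1-n^{-2}$, the following hold for all $m\in\mathcal M_n$ and all $K\le D$:*
$$\tilde b_m^2\le C(b_m^2+1/D),\tag{6.1}$$
$$\|\Pi_K(\hat g_m-r_1)\|^2\le C_1K/N+C(\tilde b_m^2+1/D).\tag{6.2}$$
*Under $(\mathcal V)$ there are also numbers $B_m\ge0$ such that, on $\Omega$,*
$$|\hat\sigma_m^2-\sigma^2-B_m|\le C_2\sqrt{\ln(n)/N},\qquad c\,\tilde b_m^2-1/D\le B_m\le C\tilde b_m^2+1/D.\tag{6.3}$$
*The constants depend only on $d,Q,T,c_F,c_G,f_0,f_1$.*

*Proof.* We intersect the event of Lemma 3.1 with $O(\ln^2n)$ further events, each failing with probability $O(n^{-3})$.

*The pairs.* Each cell has probability between $f_0/k$ and $f_1/k$. Since $k\ge n$, it contains at least two points with probability of exact order $(n/k)^2$. As $N\ge\ln^3n$, (C3) gives $cN\le\hat N\le CN$. We have $v_I\le T^2$ and $k^{-1}\sum_Iv_I=\|r_j-\Pi_k^0r_j\|^2$, so (C3) also gives (6.1).

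*The design.* Put
$$t_*=\sum_{l\ne j}\Pi_Dr_l\in\mathcal S_m,\qquad w=r_T-t_*,\qquad \|u\|_m^2=\hat N^{-1}\sum_{I\in\mathcal C_m}(\Delta_Iu)^2 .$$
The function $w$ is bounded by a constant.

Condition on the cells occupied by $X_1^{(j)},\dots,X_n^{(j)}$, and denote the conditional expectation by $\bar{\mathbb E}$. The pairs are then independent. The two points of the pair in $I$ are i.i.d., with a density between $f_0/f_1$ and $f_1/f_0$ relative to the uniform law on the slab $\{x:x^{(j)}\in I\}$. Hence $\bar{\mathbb E}(\Delta_Iu)^2$ is comparable to the variance of $u$ under this uniform law.

Under the uniform law the coordinates are independent, and $r_l-\Pi_Dr_l$ is centered and orthogonal to $S_D$. Therefore, for $t\in\mathcal S_m$ and $z\in\mathbb R$,
$$c(\|t\|^2+z^2\tilde b_m^2)\le\bar{\mathbb E}\|t+zw\|_m^2\le C(\|t\|^2+z^2\tilde b_m^2).$$

Let $\Phi$ be the vector of an orthonormal basis of $\mathcal S_m$, and let $s^2=\tilde b_m^2+1/D$. Apply (C2) to $W_I=(\Delta_I\Phi,\Delta_Iw/s)$. Here $|W_I|^2\le CD$, $\|\Gamma\|_{op}\le C$ and $D\le N/\ln^2n$, so the deviation in (C2) is $O((\ln n)^{-1/2})$. We obtain, for all $t$ and $z$,
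$$c(\|t\|^2+z^2\tilde b_m^2)-z^2/D\le\|t+zw\|_m^2\le C(\|t\|^2+z^2\tilde b_m^2)+z^2/D.\tag{6.4}$$

*The estimator.* Taking $z=0$ in (6.4) shows that the least squares problem has a unique solution. It also shows that the linear map from the vector of differences in $\mathbb R^{\hat N}$ to this solution has squared operator norm at most $C/N$.

With $\epsilon_i=Y_{iG}-r_T(X_i)$,
$$\Delta_I\hat Y=\Delta_It_*+\Delta_Iw+\Delta_I(\hat Y-Y_G)+\Delta_I\epsilon .$$
The first term is mapped to $t_*$. By (6.4) and Lemma 3.1, the images of the next two terms have squared norm at most $C(\tilde b_m^2+1/D)$.

Let $\xi$ be the first component of the image of the last term. Given the design and a unit vector $\varphi\in S_K$, the variable $\langle\xi,\varphi\rangle$ is a linear form in the $\epsilon_i$ whose squared coefficients sum to at most $C/N$. Apply (C1) on a $1/2$-net of the unit sphere of $S_K$, with at most $5^{(Q+1)K}$ points. This gives $\|\Pi_K\xi\|^2\le C(K+\ln n)/N$, and (6.2) follows.

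*The criterion.* We have $\operatorname{tr}U=\hat N-\dim\mathcal S_m\in[\hat N/2,\hat N]$. Let $\mathbf r=(r_T(X_i))_i$ and $B_m=\mathbf r'U\mathbf r/\operatorname{tr}U$. Then $B_m$ lies between one half and one times $\min_{t\in\mathcal S_m}\|t+w\|_m^2$. So (6.4) gives the second part of (6.3).

The projection $U$ involves only $2\hat N$ coordinates. By Lemma 3.1, replacing $\hat Y$ by $Y_G$ therefore changes $(\operatorname{tr}U)\hat\sigma_m^2$ by at most $CN\sqrt{\ln(n)/n}\le C\sqrt{N\ln n}$. After this replacement, $(\operatorname{tr}U)(\hat\sigma_m^2-\sigma^2-B_m)$ equals
$$\sum_{i\ne i'}U_{ii'}\epsilon_i\epsilon_{i'}+2(U\mathbf r)'\epsilon+\sum_iU_{ii}\big(Z_iY_{iG}-\sigma^2-\mathbf r_i^2-2\mathbf r_i\epsilon_i\big).$$
By (3.1) and $(\mathcal V)$, the variables in the last sum are independent, bounded and centered given the design. Moreover $\|U\|_{op}\le1$, $\|U\|_F^2\le\hat N$ and $|U\mathbf r|^2\le2\hat NT^2$. By (C1), each of the three terms is at most $C\sqrt{N\ln n}$ in absolute value. □

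### 6.3. Proof of Proposition 4.1

We work on $\Omega$ with $\kappa_1\ge8C_1$. Write $\hat g=\hat g_m$ and $\hat K=\hat K_m$, and let $E$ be the last term of (6.2). Fix $K\le D$.

If $\hat K\le K$, the definition of $\hat K$ gives $\|\Pi_K\hat g-\Pi_{\hat K}\hat g\|^2\le\kappa_1K/N$. By (6.2),
$$\|\Pi_{\hat K}\hat g-r_1\|^2\le C\big(\|r_1-\Pi_Kr_1\|^2+K/N+E\big).$$

If $\hat K>K$, then $\hat K\ge2K$ and
$$\frac{\kappa_1\hat K}{2N}\le\|\Pi_{\hat K}\hat g-\Pi_K\hat g\|^2\le2\|r_1-\Pi_Kr_1\|^2+2C_1\frac{\hat K}N+2E .$$
Hence $C_1\hat K/N\le\|r_1-\Pi_Kr_1\|^2+E$, and (6.2) at $\hat K$ yields the same bound as in the first case.

Since $\|r_1-\Pi_Dr_1\|^2\le\tilde b_m^2$, the restriction $K\le D$ can be removed. Truncation to $[-T,T]$ does not increase the error. Thus, on $\Omega$ and for every $m$,
$$\|\hat r_m-r_1\|^2\le C\Big[\inf_K\Big(\|r_1-\Pi_Kr_1\|^2+\frac K{N_m}\Big)+\tilde b_m^2+\frac1{D_m}\Big].\tag{6.5}$$
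Now use (6.1). The complement of $\Omega$ contributes at most $4T^2n^{-2}$ to the risk. □

### 6.4. Proof of Theorem 4.1

Put $u_m=\sqrt{\ln(n)/N_m}$ and take $\kappa_2\ge2C_2$. On $\Omega$, (3.2) and (6.3) give, for every $m$,
$$B_{\hat m}+\tfrac12\kappa_2u_{\hat m}\le B_m+\tfrac32\kappa_2u_m .$$
Since $N_m\ge\ln^3n$, we have $1/D_m\le2u_m$. By (6.1) and (6.3),
$$\tilde b_{\hat m}^2+u_{\hat m}\le C\min_m(b_m^2+u_m).\tag{6.6}$$
By (2.1), the infimum in (6.5) is at most $CN_m^{-2\rho}$. This is at most $Cu_m$ because $\rho\ge1/4$. It remains to apply (6.5) at $\hat m$. □

### 6.5. Proof of Proposition 4.2

(b) If $N_m\ge cn$, then (2.1) gives, whatever the covariate $j$,
$$b_m^2+1/D_m\le C(\ln^2(n)/n)^{2(\beta_1\wedge1/2)}.\tag{6.7}$$
Since $\rho<1/2$, Proposition 4.1 gives (b).

(a) Suppose first that $\beta_1>1/4$. By (6.7), $b_{m_0}^2\le Cu_{m_0}$. Then (6.6) forces $N_{\hat m}\ge cn$ on $\Omega$. So (6.5), (6.1) and (6.7) give the bound of (b) for $\tilde r$.

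Suppose now that $\beta_1\le1/4$, and put $\beta_*=\beta_2\wedge\frac14\ge\beta_1$. Choose $j$ to be the roughest nuisance covariate, and $k$ of order $n^{2\beta_*/(\beta_1+\beta_*)}$, which is admissible. Then
$$b_m^2+u_m\le C\big(k^{-2\beta_1}+N_m^{-2\beta_*}\ln^2n\big)\le Cn^{-2H(\beta_1,\beta_*)}\ln^2n ,\tag{6.8}$$
and Theorem 4.1 applies.

(c) Make the same choice of $m$ with $\beta_*=\beta_2\wedge\rho$. The bound of Proposition 4.1 is then at most the middle expression in (6.8), with this value of $\beta_*$. □

### 6.6. A key result

Given $k_2,k_3\ge1$ and $j\in\{2,3\}$, call two points $x_i,x_{i'}$ with $i\ne i'$ *$j$-neighbours* if $|x_i^{(j)}-x_{i'}^{(j)}|<2/k_j$. The *clusters* of a configuration $(x_1,\dots,x_n)$ are the connected components of the graph formed by both neighbour relations.

**Lemma 6.2.** *Let $\varepsilon>0$. There are constants $\lambda_0,C_0>0$ with the following property. Whenever $k_2k_3\ge n^{2+\varepsilon}$, there exist random functions $F>0$ on $[0,1]^d$ and $h_2,h_3$ on $[0,1]$ such that, with*
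$$g(u)=\lambda_0\sin(2\pi u),\qquad \Theta(x)=g(x^{(1)})+h_2(x^{(2)})+h_3(x^{(3)}),$$
*the following statements hold.*

(i) *Surely, $f_0\le F/\int F\le f_1$, $|h_j|\le C_0$, and $h_j$ is $C_0k_j$-Lipschitz.*

(ii) *The values of $(F,h_2,h_3)$ on the different clusters of a configuration are independent.*

(iii) *For every $x$,*
$$\mathbb E[F(x)\Theta(x)]=\mathbb E[F(x)\Theta(x)h_3(x^{(3)})]=0,\qquad \mathbb E[F(x)\Theta(x)^2]=\tfrac12\mathbb EF(x).$$

(iv) *There is a set $\mathcal E$ of configurations whose probability tends to one, uniformly over i.i.d. designs with density at most $f_1$, such that for $(x_1,\dots,x_n)\in\mathcal E$ and all polynomials $P_1,\dots,P_n$ of degree at most two,*
$$\mathbb E\prod_{i=1}^nF(x_i)P_i(\Theta(x_i))=\mathbb E\prod_{i=1}^nF(x_i)P_i(-\Theta(x_i)).\tag{6.9}$$

*Proof.* Fix an even integer $M>2/\varepsilon$ and put $J=2M-1$. Let $j(l)=2$ for odd $l$ and $j(l)=3$ for even $l$.

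**Step 1: a chain of kernels.** Let $V_0,\dots,V_J$ be independent and uniform on $[0,1]$. For numbers $0<\lambda_0<\dots<\lambda_J=1$, put $R_l=\lambda_l\sin(2\pi V_l)$. For $1\le l\le J$, let $\nu_l$ be the law of $R_l-R_{l-1}$, and let $e_{l,0}=1,e_{l,1},\dots$ be its orthonormal polynomials. Put $p_l=2^{J-l+1}$ and
$$q_l(s,t)=\sum_{i=0}^{p_l}e_{l,i}(s)\,\mathbb E\,e_{l,i}(R_l-t).$$
This is a polynomial of degree at most $p_l$ in $t$. For every polynomial $P$ of degree at most $p_l$,
$$\int q_l(s,t)P(t+s)\,\nu_l(ds)=\mathbb EP(R_l),\tag{6.10}$$
as one sees by expanding $s\mapsto P(t+s)$ in the $e_{l,i}$. Orthogonality to constants and the symmetry of $\nu_l$ and $R_l$ give
$$\mathbb E\,q_l(s,R_{l-1})=1,\qquad q_l(-s,-t)=q_l(s,t).\tag{6.11}$$

Fix $\lambda_l$ and let $\lambda_{l-1}\to0$. The moments of $\nu_l$ converge to those of $R_l$, whose law has infinite support. Hence the $e_{l,i}$ converge to the orthonormal polynomials of that law. It follows that $q_l(s,t)\to1$ uniformly for $|s|\le2\lambda_l$ and $|t|\le2J\lambda_{l-1}$.

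We may therefore choose $\lambda_{J-1},\dots,\lambda_0$ successively so that $|q_l-1|\le\eta$ on these ranges, where $\eta\in(0,1)$ satisfies
$$\Big(\frac{1+\eta}{1-\eta}\Big)^J\le f_1\wedge f_0^{-1}.$$

**Step 2: the random functions.** Let $\chi(u)=1\wedge(2-2|u|)_+$, and let $(\omega_a)_{a\in\mathbb Z}$ be i.i.d. uniform on $[-\frac12,\frac12]$. Put
$$\xi_k(u)=\sin\Big(2\pi\sum_a\omega_a\chi(ku-a)\Big).$$
This function is $4\pi k$-Lipschitz and has the same law as $-\xi_k$. For each $u$, one of the weights $\chi(ku-a)$ equals one, so $\xi_k(u)$ has the law of $\sin(2\pi V_0)$. Points at distance at least $2/k$ involve disjoint sets of variables $\omega_a$.

For $1\le l\le J$, take copies $\xi^l,\bar\xi^l$ of $\xi_{k_{j(l)}}$, all independent, and define
$$\zeta_l(x)=\lambda_l\,\xi^l(x^{(j(l))})-\lambda_{l-1}\,\bar\xi^l(x^{(j(l))}).$$
Thus $\zeta_l(x)$ has law $\nu_l$. Put $\zeta_0(x)=g(x^{(1)})$ and
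$$h_2=\sum_{l\text{ odd}}\zeta_l,\qquad h_3=\sum_{l\ge2\text{ even}}\zeta_l,\qquad F=\prod_{l=1}^Jq_l(\zeta_l,\ \zeta_0+\dots+\zeta_{l-1}).$$
Then $\Theta=\zeta_0+\dots+\zeta_J$, and (i) and (ii) are immediate.

Since $J$ is odd, $h_3$ does not involve $\zeta_J$. Integrating $\zeta_J(x)$ by (6.10) gives (iii), because $\mathbb ER_J=0$ and $\mathbb ER_J^2=1/2$.

**Step 3: the set $\mathcal E$.** Let $\mathcal I_0=\{1,\dots,n\}$. For $\tau=1,\dots,M$, let $\mathcal I_\tau$ consist of the indices in $\mathcal I_{\tau-1}$ which have a $j(\tau)$-neighbour in $\mathcal I_{\tau-1}$. The other indices of $\mathcal I_{\tau-1}$ are said to be removed at round $\tau$. Define $\mathcal E=\{\mathcal I_M=\emptyset\}$, and put $\theta=n^2/(k_2k_3)\le n^{-\varepsilon}$.

Outside $\mathcal E$, there is a walk of $M$ steps between neighbours which alternates between the two coordinates. The expected number of such walks with distinct vertices is at most
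$$(nf_1)^{M+1}(4/k_2)^{M/2}(4/k_3)^{M/2}\le Cn\theta^{M/2}=o(1).$$

If the walk repeats a vertex, consider a shortest closed subwalk. If its length is even, it is an alternating cycle. If its length is odd, it is at least three, and the first and last steps use the same coordinate. Deleting their common vertex leaves an alternating cycle, provided the neighbourhood radii are doubled.

In an alternating cycle with $2l$ vertices, the edges of each coordinate form a matching. The expected number of such cycles, with doubled radii, is therefore at most
$$(nf_1)^{2l}(8/k_2)^l(8/k_3)^l\le(C\theta)^l .$$
Summing over $1\le l\le M/2$ shows that $\mathbb P(\mathcal E^c)=o(1)$.

**Step 4: cutting the chain.** For real $s_0,\dots,s_J$, put $t_l=s_0+\dots+s_l$. For a polynomial $P$ of degree at most two, define
$$K_P=P(t_J)\prod_{l=1}^Jq_l(s_l,t_{l-1}),\qquad A_l=\prod_{1\le i<l}q_i(s_i,t_{i-1}),$$
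$$\Psi_l(u)=P(u+s_{l+1}+\dots+s_J)\prod_{i>l}q_i(s_i,\ u+s_{l+1}+\dots+s_{i-1}),\qquad B_{l,P}=\mathbb E\Psi_l(R_l).$$
The factor $A_l$ depends only on $s_0,\dots,s_{l-1}$, and $B_{l,P}$ only on $s_{l+1},\dots,s_J$. The degree of $\Psi_l$ is at most $2+\sum_{i>l}p_i=p_l$.

We have $K_P=A_l\,q_l(s_l,t_{l-1})\Psi_l(t_{l-1}+s_l)$, so (6.10) gives
$$\int K_P\,\nu_l(ds_l)=A_lB_{l,P}.\tag{6.12}$$
Similarly,
$$B_{l,P}=\mathbb E\big[q_{l+1}(s_{l+1},R_l)\,q_{l+2}(s_{l+2},R_l+s_{l+1})\,\Psi_{l+2}(R_l+s_{l+1}+s_{l+2})\big].$$
Applying (6.10) and then the first identity of (6.11), we get
$$\int B_{l,P}\,\nu_{l+2}(ds_{l+2})=B_{l+2,P}.\tag{6.13}$$

Consequently, integrating $K_P$ in $s_\tau,s_{\tau+2},\dots,s_{2M-\tau}$ gives $A_\tau B_{2M-\tau,P}$. This expression contains no $s_l$ with $\tau\le l\le2M-\tau$, of either parity.

**Step 5: proof of (6.9).** The left side of (6.9) is $\mathbb E\prod_iK_{P_i}$, the $i$-th factor being evaluated at $s_l=\zeta_l(x_i)$. Let $\tau_i$ be the round at which $i$ is removed. We show by induction on $\tau$ that the factors with $\tau_i\le\tau$ may be replaced by $A_{\tau_i}B_{2M-\tau_i,P_i}$ without changing the expectation.

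At round $\tau$, the factors already replaced contain none of $\zeta_\tau,\dots,\zeta_{2M-\tau}$. An index $i$ removed at this round has no $j(\tau)$-neighbour in $\mathcal I_{\tau-1}$. Hence $\zeta_\tau(x_i),\zeta_{\tau+2}(x_i),\dots,\zeta_{2M-\tau}(x_i)$ are independent of each other and of all other variables present in the product. They can be integrated out by Step 4, which completes the induction.

On $\mathcal E$, every index is removed at some round $\tau_i\le M$. The factors $A$ then involve only functions $\zeta_l$ with $l<M$, and the factors $B$ only those with $l>M$. By independence, the left side of (6.9) equals
$$\mathbb E\prod_iA_{\tau_i}\ \times\ \mathbb E\prod_iB_{2M-\tau_i,P_i}.$$
The first expectation does not depend on the $P_i$. By (6.11) and the symmetry of $R_l$, replacing $P$ by $P(-\,\cdot)$ in $B_{l,P}$ amounts to changing the signs of all its arguments. The functions $\zeta_l$, $l>M$, are independent and symmetric in law, so the second expectation is unchanged. □

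### 6.7. The priors

The censored sample can be simulated from the complete sample and a fixed $G$. It is therefore enough to prove the lower bounds for complete data.

Fix a law on $\{0,T/2,T\}$ with positive masses and with mass greater than $c_F$ at $T$. Let $\bar\mu$ and $\bar v$ be its mean and variance. For $(\mu,v)$ near $(\bar\mu,\bar v)$, there is a unique law $\pi(\cdot\mid\mu,v)$ on these three points with mean $\mu$ and variance $v$. Its masses are affine functions of $(\mu,\mu^2+v)$. They stay bounded away from zero, and the mass at $T$ stays above $c_F$.

We take $Y\mid X=x\sim\pi(\cdot\mid r_T(x),v)$ with $v$ constant. Then $(\mathcal V)$ and the first part of $(\mathcal A_2)$ hold.

Draw $(F,h_2,h_3)$ from the law of Lemma 6.2 reweighted by $(\int F)^n/\mathbb E(\int F)^n$, and take $f=F/\int F$. With $\mathbb E$ still denoting the unweighted expectation, the mixture density of the sample is
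$$\frac{1}{\mathbb E(\int F)^n}\ \mathbb E\prod_{i=1}^nF(x_i)\,\pi(y_i\mid r_T(x_i),v).\tag{6.14}$$
Given $F$, the design is i.i.d. with density at most $f_1$. So $\mathbb P(\mathcal E^c)=o(1)$ also under the mixture.

By Lemma 6.2(i), $|h_j(u)-h_j(u')|\le C(k_j|u-u'|)^\beta$ for $0<\beta<1$. Hence $|ah_j|_\beta\le L$ if $a\le c_0k_j^{-\beta}$ with $c_0$ small enough. Also $|ag|_{\alpha_1}\le L$ for small $a$. The integrals of the $h_j$ are absorbed in the constant $e$.

We use Le Cam's inequality in the following form. Suppose that $r_1$ is a fixed function $g_0$ under one prior and a fixed function $g_1$ under another, and that the two mixtures are at total variation distance at most $1/2$. Then the minimax risk is at least $c\|g_0-g_1\|^2$.

### 6.8. Proof of Theorem 5.1

We may suppose that $(j,j')=(2,3)$. Take $k_2=k_3=k$, where
$$k=n^{2/(1+4\beta)}\ \text{ if }\beta<1/4,\qquad k=n^{1+\varepsilon}\ \text{ if }\beta\ge1/4 .$$
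In both cases $k\ge n^{1+\varepsilon_0}$ for some $\varepsilon_0>0$, so Lemma 6.2 applies. Put $a=c_0k^{-\beta}$. Then $a^4n^2/k\le c_0^4$.

Consider two priors with the same random design:
$$
\begin{aligned}
&\text{(A)}\quad r_T^A=\bar\mu-ah_2(x^{(2)}), && v^A=\bar v,\\
&\text{(B)}\quad r_T^B=\bar\mu+ag(x^{(1)})+ah_3(x^{(3)}), && v^B=\bar v+a^2/2 .
\end{aligned}
$$
They are supported by $\mathcal Q_2$ and $\mathcal Q_3$ respectively. Their first components are $0$ and $ag$, and $r_T^B-r_T^A=a\Theta$.

The design has the same law under both mixtures. By (6.14) and Lemma 6.2(ii), the responses in different clusters are independent given the design. We compare their conditional laws cluster by cluster.

*Clusters with one point.* Since $r_T^A=r_T^B-a\Theta$, Lemma 6.2(iii) gives, at every $x$,
$$\mathbb E[Fr_T^A]=\mathbb E[Fr_T^B],\qquad \mathbb E\big[F\{(r_T^A)^2+v^A\}\big]=\mathbb E\big[F\{(r_T^B)^2+v^B\}\big].$$
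As $\pi$ is affine in the first two moments, the two conditional laws coincide.

*Larger clusters.* Fix an integer $M_0>1/\varepsilon_0$. A cluster with more than $M_0$ points contains a tree with $M_0$ edges. The expected number of these trees is at most $Cn(n/k)^{M_0}=o(1)$. We may therefore restrict attention to designs in $\mathcal E$ whose clusters have at most $M_0$ points.

For such a design, let $\mathbb E_x$ be the expectation weighted by $\prod_{i=1}^nF(x_i)$ and normalized. Apply (6.9) with one polynomial equal to the identity and the others equal to one. This gives
$$\mathbb E_x\Theta(x_i)=0\qquad\text{for every }i.\tag{6.15}$$

For a cluster $\mathcal K$, the conditional probability of $(y_i)_{i\in\mathcal K}$ is $\mathbb E_x\prod_{i\in\mathcal K}\pi(y_i\mid r_T(x_i),v)$. Under either prior, a Taylor expansion at $(\bar\mu,\bar v)$ writes it as
$$\prod_{i\in\mathcal K}\pi(y_i\mid\bar\mu,\bar v)+\sum_{i\in\mathcal K}c_i(y)\,\mathbb E_x[r_T(x_i)-\bar\mu]+O(a^2),$$
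where the coefficients $c_i(y)$ do not depend on the prior. By (6.15), the linear terms agree under (A) and (B). The two probabilities thus differ by $O(a^2)$, and they are bounded below. The squared Hellinger distance between the two laws on $\mathcal K$ is therefore at most $Ca^4$, with $C$ independent of $c_0$.

*Conclusion.* The expected number of clusters with at least two points is at most $Cn^2/k$. Squared Hellinger distances are subadditive over products. By Jensen's inequality, the total variation distance between the mixtures is at most
$$o(1)+C\sqrt{a^4n^2/k}\le o(1)+Cc_0^2 .$$
This is less than $1/2$ for small $c_0$, so the minimax risk is at least $ca^2=cc_0^2k^{-2\beta}$. The choice of $k$ gives the two announced bounds. □

### 6.9. Proof of Proposition 5.1

For the first bound, take a uniform design, $r_l=0$ for $l\ge2$, and $v=\bar v$. The Kullback divergence between $\pi(\cdot\mid\mu,\bar v)$ and $\pi(\cdot\mid\mu',\bar v)$ is at most $C(\mu-\mu')^2$. The classical proof of the univariate lower bound [17, Section 2.6], with bumps of zero integral, applies and gives $cn^{-2\rho}$.

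For the second bound, we may suppose that $\alpha_2=\beta_1$ and $\alpha_3=\beta_2$. Choose $k_2,k_3$ with
$$k_2k_3=n^{2+\varepsilon},\qquad k_2^{\beta_1}=k_3^{\beta_2},$$
and put $a=c_0k_2^{-\beta_1}$. Consider the two priors $r_T=\bar\mu\pm a\Theta$, both with $v=\bar v$. They are supported by $\mathcal P_0(\alpha)$, and their first components are $\pm ag$.

The function $P_i(t)=\pi(y_i\mid\bar\mu+at,\bar v)$ is a polynomial of degree at most two. By (6.9), the two densities (6.14) coincide on $\mathcal E$. Their total variation distance is therefore $o(1)$, and the risk is at least
$$ca^2=cc_0^2\,n^{-(2+\varepsilon)H(\beta_1,\beta_2)}.$$
Since $H(\beta_1,\beta_2)<1$, the result follows. □

### 6.10. Proof of Theorem 5.2

(i) The upper bounds are Proposition 4.2(a) and (b). If $\beta_1\ge\rho$ or $\beta_2<1/4$, the lower bound is Proposition 5.1. In the remaining cases $\beta_1<1/2$, and we apply Theorem 5.1 with $\beta=\beta_1$, noting that $\mathcal Q_2\cup\mathcal Q_3\subset\mathcal P_0^*(\alpha)$.

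(ii) Now $\rho>1/4$, so $\gamma=\rho$ if $\beta_1\ge\rho$, and $\gamma<\rho$ otherwise. The claim follows from (i) and from $\mathcal P_0^*(\alpha)\subset\mathcal P^*(\alpha)$.

(iii) If $\beta_1<\rho$ and $\beta_2>\beta_1\vee\frac14$, then
$$\gamma=H(\beta_1,\beta_1\vee\tfrac14)<H(\beta_1,\beta_2\wedge\rho),$$
and we compare (i) with Proposition 4.2(c). In the other cases, either $\gamma=\rho$, or $\beta_2<1/2$ and $\gamma=H(\beta_1,\beta_2)$. Proposition 5.1 then gives the exponent $\gamma$ already on $\mathcal P_0(\alpha)$. □
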